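\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\title{\textbf{The Price of Anchoring in Voting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{\trianglerighteq}

\begin{document}

\maketitle

\begin{abstract}
In the anchoring model of Fioravanti and Terzopoulou, a voter approves an acceptable alternative only if it beats everything shown to her before, and no non-constant approval-based rule is immune to the presentation order. We determine how much welfare must be lost to this bias when the rule is told the order. We measure the loss by metric distortion. Our main results assume that voters find all $m$ alternatives acceptable, so that anchoring is the only reason for withholding an approval.

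If each voter's order is drawn from a menu of at most $k\le m$ orders, then the best distortion attainable with probability tending to one in large electorates lies between $2\sqrt{m/k}-2$ and $2\sqrt{m/k}+16$. With one common order, electing the last alternative that reaches a fixed approval quota has distortion at most $2\sqrt m+7$, for every order and every number of voters. With $m$ orders, each moving one alternative to the front of a fixed list, the guarantee comes arbitrarily close to $3+2\sqrt2$. In contrast, no Latin square of orders, cyclic rotation included, keeps the distortion bounded as $m$ grows. If only a share $\rho$ of the voters is known to accept every alternative, the optimum is $\Theta(\min\{m,\sqrt{m/k}/\rho\})$.
\end{abstract}

\section{Introduction}

People judge an option against the options they have already seen \citep{TK74}. \citet{FT26a} bring this observation to approval voting. Their voters read the alternatives one at a time and approve an acceptable alternative when it improves on all earlier ones. They prove that only constant rules give an outcome that is independent of the presentation order. If ballots are ranked, independence is possible, but only for rules that ignore everything except the voters' top choices \citep{FT26b}.

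These results leave the organizer of a vote with a practical problem. The order matters, but she does not know how much harm it must do, which orders to use, or how to count the ballots. Both papers suggest studying rules that take the order as an input, and the first also suggests randomizing the order. Example~\ref{ex:sites} shows why knowing the order helps.

\begin{example}\label{ex:sites}
Nine voters choose a site for a library, and each prefers nearer sites. Site $w$ lies in a hamlet with three voters. Sites $x,y,z$ lie close together in a distant town with six voters. Everybody accepts every site and reads the list in the order $(w,x,y,z)$. Table~\ref{tab:example} shows the ballots.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & hamlet & \multicolumn{3}{c}{town}\\
voters & 3 & 2 & 2 & 2\\
\midrule
ballot & $\{w\}$ & $\{w,x\}$ & $\{w,x,y\}$ & $\{w,x,z\}$\\
\bottomrule
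\end{tabular}
\caption{Anchored ballots under the order $(w,x,y,z)$.}
\label{tab:example}
\end{table}

Approval voting elects $w$ because it is listed first. A voter's last approval is her top choice, so we can also compute the plurality winner, which is again $w$. Yet $w$ requires about twice the total travel of any other site. The ballots contain a warning: six voters approved $x$ after seeing $w$, so they prefer $x$ to $w$. The rule of Section~\ref{sec:common} elects the last site with at least two approvals, namely $z$.
\end{example}

\paragraph{Our Contribution.}
We determine the welfare loss that anchoring makes unavoidable. Voters and alternatives lie in an unknown metric space, and \emph{distortion} is the worst-case ratio between the social cost of the winner and the least social cost. With complete and unbiased rankings the optimal distortion is $3$. To isolate anchoring, we first consider \emph{tolerant} voters, who accept all $m$ alternatives.

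Let $D(m,k)$ be the best distortion that can be guaranteed, with probability tending to one in large electorates, when each voter's order is drawn from a menu of at most $k$ orders. Our main result (Theorem~\ref{thm:main}) is that, for all $1\le k\le m$,
\[
2\sqrt{m/k}-2\;\le\; D(m,k)\;\le\; 2\sqrt{m/k}+16 .
\]
The lower bound holds for every rule, even if voters have different menus. The upper bound uses one menu for everybody and an explicit rule.

Both ends of this range are of independent interest. For $k=1$ there is no randomness, and a rule that needs only the order and the usual approval totals has distortion at most $2\sqrt m+7$ (Theorem~\ref{thm:common}). This holds even if the common order is chosen by a hostile planner who knows all preferences. Rules whose outcome is independent of the orders cannot do better than $2m-1$. For $k=m$ we obtain $D(m,m)\le 3+2\sqrt2<5.83$, by moving each alternative in turn to the front of an otherwise fixed list. So a number of orders linear in $m$ is necessary and sufficient for bounded distortion.

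The familiar remedy for order effects is to rotate the list, so that each alternative takes each position once. We prove that no scheme with this property has bounded distortion, whatever the rule (Theorem~\ref{thm:balanced}). Finally, we allow arbitrary acceptability thresholds for all but a share $\rho$ of the voters, and find the optimal distortion up to a constant factor (Theorem~\ref{thm:thresholds}). Table~\ref{tab:summary} collects the results for tolerant voters.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Orders} & \textbf{Rule} & \textbf{Distortion} & \\
\midrule
any & order-independent & at least $2m-1$ & Remark~\ref{rem:tops}\\
uniformly random & approval voting & $\Omega(m/\log m)$ & Remark~\ref{rem:av}\\
\addlinespace
one common order & optimal & $2\sqrt m+O(1)$ & Thms~\ref{thm:common}, \ref{thm:main}\\
best $k\le m$ orders & optimal & $2\sqrt{m/k}+O(1)$ & Thm~\ref{thm:main}\\
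$m$ move-to-front orders & optimal & at most $3+2\sqrt2$ & Prop~\ref{prop:upper}\\
$m$ cyclic rotations & any & $\Omega(\log m/\log\log m)$ & Thm~\ref{thm:balanced}\\
any Latin square & any & unbounded in $m$ & Thm~\ref{thm:balanced}\\
\bottomrule
\end{tabular}
\caption{Distortion with tolerant, anchored voters in large electorates.}
\label{tab:summary}
\end{table}

\paragraph{Related Literature.}
Our model of ballot formation is that of \citet{FT26a}. Their results, and those of \citet{FT26b}, concern invariance and manipulation rather than welfare. Rotation of names on the ballot has been studied empirically, for example by \citet{MK98}.

Distortion was introduced by \citet{PR06}, and its metric version by \citet{ABEPS18}. The latter show that plurality has distortion $2m-1$ and that no deterministic rule beats $3$. \citet{GHS20} attain $3$ with complete rankings.

The closest work concerns limited information. \citet{K20} proves that deterministic rules using only top choices have distortion at least $2m-1$. He also observes that asking each voter about a random pair gives distortion $5+\varepsilon$ with high probability in a large electorate. Anchored voters can be asked about a pair by listing it first, so this yields bounded distortion with $\binom m2$ orders. To our knowledge, this bound and that of plurality were the best available for anchored ballots. \citet{AFP22} obtain distortion $O(\log m)$ from $m-1$ majority comparisons chosen adaptively, whereas our orders are fixed before anyone votes.

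\citet{PS19} and \citet{FP26} study the distortion of approval voting when voters approve an initial part of their ranking, which anchored voters need not do. \citet{GSS26} and \citet{FOS26} let alternatives arrive over time while a mechanism keeps or replaces an incumbent. In our setting each voter has her own anchor, and the rule acts once.

Three ideas in our proofs come from earlier work. Lemma~\ref{lem:hidden} adapts the biased metrics of \citet{CR22} to partially revealed rankings. Lemma~\ref{lem:eating} uses the simultaneous eating process of \citet{BM01}, run on presentation orders instead of preferences. The constant $3+2\sqrt2$ comes from weighting two comparisons unequally, in the spirit of \citet{MW19}.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:common} treats a common order. Section~\ref{sec:several} proves the main theorem and then examines rotation. Section~\ref{sec:thresholds} adds acceptability thresholds, and Section~\ref{sec:conclusion} lists open questions.

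\section{Model}\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of voters and a set $X$ of $m>2$ alternatives. Voter $i$ has a strict ranking $\succ_i$ of $X$, and we write $x\succeq_i y$ if $x\succ_i y$ or $x=y$. Her \emph{favourite} in a non-empty set is its highest-ranked member. She also has a threshold $t_i\in\{1,\dots,m\}$ and finds her top $t_i$ alternatives \emph{acceptable}. She is \emph{tolerant} if $t_i=m$ and \emph{intolerant} if $t_i=1$. Unless stated otherwise, all voters are tolerant.

\subsection{Anchoring Mechanism}

An \emph{order} $\sigma$ is a list of all the alternatives. An \emph{initial segment} of $\sigma$ is the set of its first $\ell$ entries, for some $\ell\ge1$. A voter who is shown $\sigma$ approves an alternative if and only if it is acceptable and she prefers it to all alternatives that precede it in $\sigma$.

\begin{remark}\label{rem:read}
Suppose that a voter accepts the first alternative of $\sigma$. Then every alternative that beats all its predecessors is acceptable to her. Her ballot therefore consists of her favourites in the initial segments of $\sigma$, and her favourite in a given initial segment is the last member of it that she approves. For any threshold, her last approval overall is her top choice.
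\end{remark}

\subsection{Order-aware Rules and Distortion}

An \emph{instance} consists of the voters' preferences and a pseudometric $d$ on $N\cup X$ such that $x\succ_i y$ implies $d(i,x)\le d(i,y)$. We write
\[
\cost(x)=\frac1n\sum_{i\in N}d(i,x),\qquad \OPT=\min_{x\in X}\cost(x).
\]

A \emph{design} is a probability distribution over order vectors $(\sigma_1,\dots,\sigma_n)$, chosen without knowledge of the instance. It is a \emph{$k$-order design} if each voter $i$ has a \emph{menu} $\Sigma_i$ of at most $k$ orders that always contains $\sigma_i$. Each voter sees one order and casts one ballot. An \emph{order-aware rule} maps the order vector and the ballots to one winner. A \emph{$k$-order procedure} specifies a $k$-order design and an order-aware rule for every $n$.

\begin{definition}
A procedure \textbf{guarantees} $\gamma\ge1$ if the probability that the winner's cost exceeds $\gamma\cdot\OPT$ tends to $0$ as $n\to\infty$, uniformly over instances. We denote by $D(m,k)$ the infimum of the values guaranteed by $k$-order procedures.
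\end{definition}

For $k=1$ the probability is $0$ or $1$, and we recover the usual deterministic distortion in large electorates. For $k>1$ the definition allows randomness in handing out ballots, but requires that the resulting risk vanish.\footnote{Electing the top choice of a random voter has distortion at most $3$ in expectation \citep{AP17}, but its probability of a poor outcome does not vanish. Our rules are deterministic. Our lower bounds on guarantees hold for randomized rules as well.}

Two benchmarks show what is achieved by insisting on invariance, and by randomizing without changing the rule.

\begin{remark}\label{rem:tops}
Suppose that the outcome of an order-aware rule is the same for all order vectors. Show each voter her top choice first and the other alternatives in a fixed order. The input then depends only on the top choices, and hence so does the outcome; this is the argument of \citet{FT26b}. Such a rule has distortion at least $2m-1$ \citep{K20}. By Remark~\ref{rem:read}, plurality is available as an order-aware rule, and it attains this value.
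\end{remark}

\begin{remark}\label{rem:av}
Under independent uniformly random orders, a voter approves her $r$-th choice with probability $1/r$. Let $m$ be large and put $\beta=\frac{2}{m-1}\sum_{r\le m}\frac1r$. Place an alternative $a$ and a share $\beta$ of the voters at one point, and everything else at a second point. Let the rankings treat the other alternatives symmetrically. The expected approval share is at least $\beta$ for $a$ and at most $\beta/2$ for each other alternative. In a large electorate approval voting thus elects $a$, whose cost is $(1-\beta)/\beta=\Omega(m/\log m)$ times the optimum.
\end{remark}

\subsection{Two Basic Tools}

For the upper bounds, fix an instance and an optimal alternative $o$. Put
\[
h(x)=d(x,o),\qquad h(Y)=\min_{y\in Y}h(y),\qquad \delta_i=2d(i,o).
\]
The mean of the $\delta_i$ is $\bar\delta=2\,\OPT$.

\begin{lemma}\label{lem:basic}
For every $x$ we have $\cost(x)\le\OPT+h(x)$. If $x\succeq_i y$, then $h(x)\le h(y)+\delta_i$.
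\end{lemma}

\begin{proof}
The first claim is the triangle inequality, averaged over voters. For the second, $d(x,o)\le d(i,x)+d(i,o)\le d(i,y)+d(i,o)\le d(y,o)+2d(i,o)$.
\end{proof}

We also use the inequality of \citet{H63}. The mean of $\ell$ independent variables with values in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2\ell}$. The same holds for $\ell$ draws without replacement from a list of numbers in $[0,1]$.

\section{A Common Presentation Order}\label{sec:common}

Suppose that everybody reads the same list. The \emph{last-quota rule} elects the last alternative on the list that is approved by at least $n/(\sqrt m+5/2)$ voters. It is well defined because every voter approves the first alternative.

\begin{theorem}\label{thm:common}
For every number of tolerant voters and every common order, the last-quota rule elects an alternative of cost at most $(2\sqrt m+7)\,\OPT$.
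\end{theorem}

The winner is not much worse than any earlier alternative, because many voters prefer it to all of them. Later alternatives have few approvals, so a typical voter passes over them in a small number of runs, and Lemma~\ref{lem:basic} limits the improvement within each run. The next lemma makes this precise, with some slack that we will need in Section~\ref{sec:several}.

\begin{lemma}\label{lem:quota}
Let $x_1,\dots,x_\ell$ be the first $\ell\le b$ entries of an order $\sigma$, and put $W=\{x_1,\dots,x_\ell\}$ and $s=\sqrt b$. Let $V$ be a non-empty set of voters who accept $x_1$, and let $\alpha_j$ be the share of $V$ that would approve $x_j$ under $\sigma$. Suppose that an index $a$ satisfies
\[
\alpha_a\ge\frac1{s+3}\qquad\text{and}\qquad \alpha_j\le\frac1{s+2}\quad\text{for all } a<j\le\ell .
\]
Then $h(x_a)\le h(W)+(s+3)\,\E[\delta_i]$, where $\E$ denotes the average over $i\in V$.
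\end{lemma}

\begin{proof}
Put $\theta=1/(s+3)$ and $\theta'=1/(s+2)$. Let $H_j=h(\{x_1,\dots,x_j\})$, and for $j>1$ let $g_j=H_{j-1}-H_j\ge0$. Then
\begin{equation}\label{eq:split}
h(x_a)-h(W)=\bigl(h(x_a)-H_a\bigr)+\sum_{j>a}g_j .
\end{equation}
Let $u_i=\theta/\alpha_a$ if $i$ approves $x_a$, and $u_i=0$ otherwise. Let $v_i=1-u_i$. Both weights lie in $[0,1]$, and $\E[u_i]=\theta$. A voter who approves $x_a$ prefers it to all its predecessors, so Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:earlier}
\E[u_i\delta_i]\ge\theta\,\bigl(h(x_a)-H_a\bigr).
\end{equation}

Let $\nu_i$ be the number of alternatives among $x_{a+1},\dots,x_\ell$ that $i$ approves. Let $z_{ij}=1$ if she does not approve $x_j$, and $z_{ij}=0$ otherwise. The indices $j>a$ with $z_{ij}=1$ form at most $\nu_i+1$ maximal runs. If $\{j'+1,\dots,j''\}$ is such a run, then her favourite among $x_1,\dots,x_{j''}$ is one of $x_1,\dots,x_{j'}$. Lemma~\ref{lem:basic} then gives $H_{j'}-H_{j''}\le\delta_i$. Summing over the runs,
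\begin{equation}\label{eq:runs}
\delta_i\ge\sum_{j>a}\frac{z_{ij}}{\nu_i+1}\,g_j .
\end{equation}

Fix $j>a$, if there is such an index; then $b\ge2$. Put $q=\E[v_iz_{ij}]$, and note that $q\ge1-\theta-\theta'\ge s\theta'$. When $z_{ij}=1$, only the indices in $\{a+1,\dots,\ell\}\setminus\{j\}$ contribute to $\nu_i$. There are at most $s^2-2$ of them, so $\E[v_iz_{ij}\nu_i]\le(s^2-2)\theta'$. By the Cauchy--Schwarz inequality,
\[
\E\Bigl[\frac{v_iz_{ij}}{\nu_i+1}\Bigr]\ge\frac{q^2}{q+(s^2-2)\theta'}\ge\frac{s^2\theta'}{s^2+s-2}=\frac{s^2}{s^3+3s^2-4}\ge\theta .
\]
The second step uses that the fraction increases with $q$. Together with~\eqref{eq:runs}, this yields $\E[v_i\delta_i]\ge\theta\sum_{j>a}g_j$. Adding~\eqref{eq:earlier} and using~\eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Apply Lemma~\ref{lem:quota} with $V=N$, $W=X$ and $b=m$. Since $h(X)=0$, the winner $x_a$ satisfies $h(x_a)\le(2\sqrt m+6)\,\OPT$. The claim follows from Lemma~\ref{lem:basic}.
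\end{proof}

Theorem~\ref{thm:common} limits what a strategic planner can do. If she knows the preferences and may personalize the orders, she can show everybody her top choice first and so force distortion $2m-1$ on any deterministic rule. If she must use a common order, she cannot force more than $2\sqrt m+7$. We will see that no order vector fixed in advance, even a personalized one, guarantees less than $2\sqrt m-2$.

\section{Several Presentation Orders}\label{sec:several}

We now let the planner prepare several versions of the ballot and hand them out at random.

\begin{theorem}\label{thm:main}
For tolerant voters and all $1\le k\le m$,
\[
2\sqrt{m/k}-2\le D(m,k)\le2\sqrt{m/k}+16 .
\]
Moreover, $D(m,k)\le3+2\sqrt2$ for all $k\ge m$.
\end{theorem}

The upper bounds follow from Proposition~\ref{prop:upper}, since $\sqrt{\lceil m/k\rceil}\le\sqrt{m/k}+1/2$. The lower bound is Proposition~\ref{prop:lower}.

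\subsection{Moving Blocks to the Front}

Partition $X$ into non-empty blocks $X_1,\dots,X_k$ of size at most $b=\lceil m/k\rceil$, and fix an order within each block. The order $\sigma^r$ shows $X_r$ first and then the remaining blocks by increasing index. The voters are split uniformly at random into $k$ groups of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, and group $r$ sees $\sigma^r$.

Put $Y_j=X_1\cup\dots\cup X_j$ and $Y_0=\emptyset$. The useful feature of this design is that $X_r\cup Y_j$ is an initial segment of $\sigma^r$ for \emph{every} $j$. Let $f(r,j)$ be the share of all voters whose favourite in $X_r\cup Y_j$ lies outside $Y_j$. Let $\hat f(r,j)$ be the corresponding share of group $r$, which we can read from the ballots by Remark~\ref{rem:read}. Note that $\hat f(r,0)=1$ and $\hat f(r,k)=0$.

With $\mu=1-1/\sqrt2\approx0.293$, the \emph{move-to-front procedure} selects the winner in three steps.
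\begin{enumerate}
\item Let $j\ge1$ be the least index such that $\hat f(r,j)\le2\mu$ for all $r$. Pick an index $r$ with $\hat f(r,j-1)>2\mu$.
\item If $\hat f(r,j)\ge\mu$, put $W=X_r$. Otherwise, put $W=X_j$.
\item In the group that saw $W$ first, find the last alternative of $W$ approved by a share of at least $1/(\sqrt b+5/2)$, and elect it.
\end{enumerate}
Step~1 finds the shortest run of blocks that holds its own against every single block. Step~2 finds one block that holds its own against this run.

\begin{proposition}\label{prop:upper}
Let $1\le k\le m$ and consider $n\ge k$ tolerant voters.
\begin{itemize}
\item[$(i)$] The move-to-front procedure elects an alternative of cost at most $(2\sqrt b+15)\,\OPT$ with probability at least
\[
1-4m^2\exp\Bigl(-\frac{\lfloor n/k\rfloor}{2(\sqrt b+4)^4}\Bigr).
\]
\item[$(ii)$] For $k=m$, it guarantees every $\gamma>3+2\sqrt2$.
\end{itemize}
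\end{proposition}

\begin{proof}
The rule uses at most $k^2+m\le2m^2$ sample shares: the values $\hat f(r,j)$ with $j\ge1$, and the approval share of each alternative in the group that sees its block first. Each estimates the share that we would observe if all voters saw the corresponding order. By Hoeffding's inequality, all estimates are accurate to within $\varepsilon$ except with probability at most $4m^2e^{-2\varepsilon^2\lfloor n/k\rfloor}$. Assume that they are, and let $j$, $r$ and $W$ be as chosen by the rule.

Let $P$ be the set of voters whose favourite in $W\cup Y_j$ lies in $W$. Let $P'$ be the set of voters with $y\succeq_i o$ for some $y\in Y_j$. Their shares $\pi$ and $\pi'$ of the electorate satisfy
\begin{equation}\label{eq:shares}
\pi\ge\mu-2\varepsilon,\qquad \pi'\ge1-2\mu-\varepsilon .
\end{equation}
For the second bound, let $X_{r'}$ be the block containing $o$. Then $\pi'\ge1-f(r',j)$, and $\hat f(r',j)\le2\mu$. For the first bound we distinguish two cases.

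\textbf{Case 1:} $\hat f(r,j)\ge\mu$. Then $W=X_r$ and $\pi\ge f(r,j)\ge\mu-\varepsilon$.

\textbf{Case 2:} $\hat f(r,j)<\mu$. Then $W=X_j$. A share of at least $f(r,j-1)-f(r,j)\ge\mu-2\varepsilon$ of the voters have their favourite in $X_r\cup Y_{j-1}$ outside $Y_{j-1}$ and their favourite in $X_r\cup Y_j$ inside $Y_j$. The latter favourite cannot lie in $Y_{j-1}$, so it lies in $X_j$. These voters belong to $P$.

Next, put $g=h(Y_j)$ and $g'=\max\{h(W)-g,0\}$, so that $h(W)\le g+g'$. By Lemma~\ref{lem:basic}, voters in $P$ have $\delta_i\ge g'$ and voters in $P'$ have $\delta_i\ge g$. A voter in both sets weakly prefers a member of $W$ to $o$, so she has $\delta_i\ge\max\{h(W),g\}=g+g'$. Averaging over all voters gives
\begin{equation}\label{eq:two}
\bar\delta\ge\pi g'+\pi'g .
\end{equation}

For $(i)$, put $s=\sqrt b$ and $\varepsilon=1/(2(s+4)^2)\le1/50$. By~\eqref{eq:shares} we have $\pi,\pi'\ge1/4$, so~\eqref{eq:two} gives $h(W)\le4\bar\delta$. The quota $1/(s+5/2)$ differs from both $1/(s+3)$ and $1/(s+2)$ by more than $\varepsilon$. Hence the winner $w$ meets the conditions of Lemma~\ref{lem:quota} with $V=N$, and $h(w)\le(s+7)\bar\delta$. Lemma~\ref{lem:basic} now gives $\cost(w)\le(2s+15)\,\OPT$.

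For $(ii)$, we have $W=\{w\}$. Let $y\in Y_j$ satisfy $h(y)=g$. A voter in $P$ has $d(i,w)\le d(i,y)\le d(i,o)+g$, and any other voter has $d(i,w)\le d(i,o)+g+g'$. With~\eqref{eq:two}, we obtain
\[
\cost(w)\le\OPT+g+(1-\pi)g'\le\OPT+\max\Bigl\{\frac1{\pi'},\frac{1-\pi}{\pi}\Bigr\}\,\bar\delta .
\]
Since $1/(1-2\mu)=(1-\mu)/\mu=1+\sqrt2$, the claim follows from~\eqref{eq:shares} by taking $\varepsilon$ small.
\end{proof}

\subsection{No Design Does Better}

For the lower bound we need to describe everything that a voter could reveal under the orders in her menu. For a tolerant voter $i$, we say that $x$ \emph{covers} $y$ if $x$ is her favourite in an initial segment that contains $y$, of some order in $\Sigma_i$. For an intolerant voter, a case needed only in Section~\ref{sec:thresholds}, we say that her top choice covers every alternative. Let $\rev_i$ be the reflexive and transitive closure of covering. It is contained in $\succeq_i$. Any ranking that extends $\rev_i$ produces, with the same threshold, the same ballot as $\succ_i$ under every order in $\Sigma_i$.

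From now on, a \emph{height function} is any map $h:X\to[0,\infty)$ with minimum $0$. We put
\[
\delta_i(h)=\max\{h(x)-h(y): x\rev_i y\},\qquad \bar\delta(h)=\frac1n\sum_{i\in N}\delta_i(h).
\]
The next lemma is a converse to Lemma~\ref{lem:basic}.

\begin{lemma}\label{lem:hidden}
Fix the menus, a number $\gamma\ge1$, and a profile of tolerant or intolerant voters. Suppose that every $a\in X$ has a height function $h$ with
\[
h(a)>\frac{\gamma+1}2\,\bar\delta(h).
\]
Then, for every design with these menus and every rule, there is an instance with the same thresholds on which the winner's cost exceeds $\gamma\cdot\OPT$ with probability at least $1/m$.
\end{lemma}

\begin{proof}
On the given profile, some alternative $a$ wins with probability at least $1/m$. Take its height function $h$, write $\delta_i=\delta_i(h)$, and define
\[
d(i,x)=\delta_i/2+\min\{h(y):x\rev_i y\}.
\]
Then $d(i,x)\ge\delta_i/2$ and $|d(i,x)-h(x)|\le\delta_i/2$. For all voters $i,i'$ and alternatives $x,y$, it follows that
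\[
d(i,x)\le h(x)+\delta_i/2\le d(i',x)+\delta_{i'}/2+\delta_i/2\le d(i',x)+d(i',y)+d(i,y).
\]
So shortest paths in the complete bipartite graph on $N$ and $X$ extend $d$ to a pseudometric.

Let each voter now rank the alternatives by increasing distance, breaking ties by her original ranking. If $x\rev_i y$, then $d(i,x)\le d(i,y)$ by transitivity. The new ranking thus extends $\rev_i$. No ballot changes, and $a$ still wins with probability at least $1/m$. An alternative of height $0$ has cost $\bar\delta(h)/2$, whereas
\[
\cost(a)\ge h(a)-\bar\delta(h)/2>\gamma\,\bar\delta(h)/2\ge\gamma\cdot\OPT. \qedhere
\]
\end{proof}

We seek a profile on which every alternative is open to one of two objections. Either few voters ever approve it, so that it may be an outlier, or it may lie at the top of a long slope that the voters descend in small steps. The difficulty is that one slope must suit all orders in all menus. We obtain it by letting the orders eat the alternatives.

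\begin{lemma}\label{lem:eating}
Let $M=m/k$, let $\Delta,\varepsilon>0$, and let $n$ be sufficiently large in terms of $m$ and $\varepsilon$. For any menus of size at most $k$, there are a map $\tau:X\to(0,M]$ and a tolerant profile such that:
\begin{itemize}
\item[$(a)$] the maximum of $\tau$ is $M$, and at most $m/2$ alternatives have $\tau(x)\le M/2$;
\item[$(b)$] if $x\rev_i y$, then $\tau(y)\le\tau(x)+\Delta$;
\item[$(c)$] if $\tau(x)\ge\Delta$, then the share of voters for whom $x$ covers some alternative is at most $1/\Delta+\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Repeat orders if necessary, so that each menu has exactly $k$ entries. Create one \emph{eater} for each voter and each entry of her menu, and regard each alternative as one unit of food. Starting at time $0$, each eater consumes, at speed $1/n$, the first alternative in its order that is not yet exhausted. Let $\tau(x)$ be the time at which $x$ is exhausted. The total speed is $k$, which gives $(a)$. The times at which a given eater consumes $x$ form an interval $[t_0,\tau(x))$, possibly empty. For each $x$, the lengths of these intervals sum to $n$.

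Draw $u_1,\dots,u_n$ independently and uniformly from $[0,\Delta)$. The \emph{inspection times} of voter $i$ are $0$ and those of $u_i,u_i+\Delta,u_i+2\Delta,\dots$ that are less than $M$. Let $S_i$ be the set of alternatives that one of her eaters is consuming at one of her inspection times. She ranks $S_i$ on top, by decreasing $\tau$, and the other alternatives below. All remaining ties are broken arbitrarily.

Suppose that $x$ covers $y$ for voter $i$ through an order $\sigma$. Let $t$ be her last inspection time strictly before $\tau(y)$, so that $t\ge\tau(y)-\Delta$. Let $z$ be the alternative that her eater for $\sigma$ is consuming at time $t$. Since $y$ is not exhausted at that time, $z$ equals or precedes $y$ in $\sigma$. Therefore $x\succeq_i z$. As $z\in S_i$, we conclude that
\begin{equation}\label{eq:cover}
x\in S_i\qquad\text{and}\qquad\tau(x)\ge\tau(z)>t\ge\tau(y)-\Delta .
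\end{equation}
In a chain of coverings, all members except possibly the last thus belong to $S_i$, and $\tau$ is non-increasing along those members. Applying~\eqref{eq:cover} to the final step proves $(b)$.

For $(c)$, let $\tau(x)\ge\Delta$. An eating interval for $x$ of length $\lambda$ contains an inspection time of its voter with probability at most $\lambda/\Delta$. This is clear if the interval does not contain $0$. If it does, then $\lambda=\tau(x)\ge\Delta$ and the bound is trivial. Summing over the eaters, the expected number of voters with $x\in S_i$ is at most $n/\Delta$. The sets $S_i$ are independent. By Hoeffding's inequality, for large $n$ some choice of the $u_i$ keeps the share of voters with $x\in S_i$ at most $1/\Delta+\varepsilon$ for all such $x$ at once. By~\eqref{eq:cover}, this choice satisfies $(c)$.
\end{proof}

\begin{proposition}\label{prop:lower}
For tolerant voters and $1\le k\le m$, we have $D(m,k)\ge\sqrt{4m/k+1}-2$.
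\end{proposition}

\begin{proof}
Let $M=m/k$, and let $\Delta>0$ solve $\Delta^2+\Delta=M$. The claimed bound equals $2\Delta-1$. Take any $\gamma$ with $1\le\gamma<2\Delta-1$, any $k$-order design for large $n$, and the profile of Lemma~\ref{lem:eating}. Consider an alternative $a$.

\textbf{Case 1:} $\tau(a)<\Delta$. Let $h=M-\tau$. Then $h(a)>M-\Delta=\Delta^2$, and $\bar\delta(h)\le\Delta$ by $(b)$.

\textbf{Case 2:} $\tau(a)\ge\Delta$. Let $h$ be $1$ at $a$ and $0$ elsewhere. Then $\bar\delta(h)\le1/\Delta+\varepsilon$ by $(c)$.

Since $(\gamma+1)/2<\Delta$, the hypothesis of Lemma~\ref{lem:hidden} holds in both cases once $\varepsilon$ is small. The failure probability is therefore at least $1/m$ for all large $n$, and $\gamma$ is not guaranteed.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The hard instances produce identical ballots under every order in every menu. The lower bound would thus persist if each voter filled in all $k$ of her ballots.

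\subsection{Balanced Rotation}

The move-to-front orders treat the alternatives unequally, since those near the start of the list stay near the start in every version. We show next that a family of $m$ orders must have some such imbalance if the distortion is to be bounded.

Call a family of orders \emph{$\kappa$-balanced} if no alternative takes the same position in more than $\kappa$ of them. The rows of a Latin square form a $1$-balanced family. A special case is \emph{cyclic rotation}, where $X=\mathbb Z_m$ and the orders are $(x,x+1,\dots,x-1)$ for $x\in X$.

\begin{theorem}\label{thm:balanced}
Suppose that voters are tolerant.
\begin{itemize}
\item[$(i)$] For all $\kappa$ and $\gamma$ there is an $m_0$ such that, for $m\ge m_0$, no procedure that draws all its orders from a $\kappa$-balanced family guarantees $\gamma$.
\item[$(ii)$] A procedure that uses only the cyclic rotations can guarantee $\gamma$ only if $\gamma=\Omega(\log m/\log\log m)$.
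\end{itemize}
\end{theorem}

\begin{proof}
Take the whole family as every voter's menu, and let $T=\lfloor3(\gamma+1)/2\rfloor+1$. In both parts we construct a random ranking and, for each $a\in X$, deterministic sets $\{a\}=B_0\subseteq B_1\subseteq\dots\subseteq B_T$ with $B_{T-1}\ne X$. We show that with probability at least $1-1/T$ the ranking is \emph{good for $a$}, meaning that
\[
x\in B_{t-1}\ \text{ and }\ x\rev y\quad\text{imply}\quad y\in B_t,\qquad\text{for all } t=1,\dots,T .
\]

Let us see first why this suffices. Let $h(x)$ be the number of indices $t<T$ with $x\in B_t$. This is a height function with $h(a)=T$. A voter whose ranking is good for $a$ has $\delta_i(h)\le1$, and every voter has $\delta_i(h)\le T$. Draw the voters' rankings independently. By Hoeffding's inequality, for large $n$ there is a profile in which, for every $a$, at most a share $2/T$ of the rankings are not good for $a$. Then $\bar\delta(h)\le3$, and Lemma~\ref{lem:hidden} shows that $\gamma$ is not guaranteed.

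\textbf{Part $(i)$.} Let $G_L$ be the graph on $X$ in which two alternatives are adjacent if both are among the first $L$ entries of some order in the family. Its degrees are less than $\kappa L^2$, so we can fix a proper colouring of it with $\kappa L^2$ colours. Put $K_0=L_0=1$. For $t=1,\dots,T$, let $\eta_t=1/(2T^2K_{t-1})$, choose an integer $L_t\ge L_{t-1}$ with $\kappa(1-\eta_t)^{L_t}\le\eta_t$, and put
\[
R_t=t\kappa L_t^2,\qquad K_t=K_{t-1}\,(\kappa L_t^2)^{R_t}.
\]
These numbers depend only on $\kappa$ and $T$. Assume that $m>K_T$. Let $B_t$ consist of the alternatives within distance $R_t$ of $B_{t-1}$ in $G_{L_t}$. Then $|B_t|\le K_t<m$.

For each $t$, mark every alternative independently with probability $\eta_t$. Let $S_t$ consist of the marked alternatives, together with the first entry of each order whose first $L_t$ entries are all unmarked. Then $S_t$ meets the first $L_t$ entries of every order. Each alternative is first in at most $\kappa$ orders, so it belongs to $S_t$ with probability at most $2\eta_t$.

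The \emph{grade} of $x$ is the largest $t$ with $x\in S_t$, or $0$ if there is none. Rank the alternatives by decreasing grade. Within a grade $g<T$, rank them by increasing colour in $G_{L_{g+1}}$. Break the remaining ties arbitrarily.

Suppose that $x$ has grade $g<T$ and covers $y\ne x$. The initial segment concerned avoids $S_{g+1}$, so it has fewer than $L_{g+1}$ members. Hence $x$ and $y$ are adjacent in $G_{L_{g+1}}$, and $y$ has either a lower grade, or the same grade and a higher colour. A chain of coverings between distinct alternatives that starts below grade $t$ therefore has at most $R_t$ steps, all of them edges of $G_{L_t}$.

With probability at least $1-\sum_t2\eta_tK_{t-1}=1-1/T$, we have $S_t\cap B_{t-1}=\emptyset$ for all $t$. Since the sets $B_t$ are nested, all members of $B_{t-1}$ then have grade below $t$. By the previous paragraph, the ranking is good for $a$.

\textbf{Part $(ii)$.} Put $q=4T^2$ and assume that $m\ge2q^T$. Let $B_t$ consist of the alternatives at cyclic distance less than $q^t$ from $a$, so that $|B_t|<2q^t\le m$. Draw $u\in\mathbb Z_m$ uniformly. For $1\le t\le T$, let $S_t$ be the set of all $x$ such that the residue of $x-u$ in $\{0,\dots,m-1\}$ is divisible by $q^t$. These sets are nested. Define grades as before and rank by decreasing grade.

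Each alternative belongs to $S_t$ with probability $\lceil m/q^t\rceil/m\le2/q^t$. So with probability at least $1-4T/q=1-1/T$, we have $S_t\cap B_{t-1}=\emptyset$ for all $t$. Removing $S_t$ from the cycle leaves arcs with fewer than $q^t$ members. In the event just described, one of these arcs contains $B_{t-1}$, and that arc is contained in $B_t$. Initial segments are themselves arcs, and one whose favourite lies outside $S_t$ avoids $S_t$. A chain of coverings that starts in $B_{t-1}$ thus stays in the same arc, and the ranking is good for $a$.

Consequently, guaranteeing $\gamma$ requires $m<2(4T^2)^T$. Since $T=O(\gamma)$, the claim follows.
\end{proof}

The value of $m_0$ in part $(i)$ is enormous, so that part is a qualitative statement. It shows that giving every alternative each position once is incompatible with a constant welfare guarantee. Giving every alternative the \emph{first} position once is compatible with one, by Proposition~\ref{prop:upper}.

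\section{Acceptability Thresholds}\label{sec:thresholds}

If all voters are intolerant, their ballots reveal only their top choices, with or without anchoring. Some tolerance is therefore needed to improve on plurality, and we now determine how much. For a fixed $\rho\in(0,1]$, define $D_\rho(m,k)$ like $D(m,k)$, but over all instances in which at least $\rho n$ voters are tolerant. The other voters have arbitrary thresholds. The procedure may depend on $\rho$, but is not told who is tolerant.

\begin{theorem}\label{thm:thresholds}
Let $1\le k\le m$ and $Q=\min\{m,\sqrt{m/k}/\rho\}$. Then
\[
\max\{1,\;Q/3-1\}\le D_\rho(m,k)\le18\,Q .
\]
\end{theorem}

\begin{proof}
Write $M=m/k$.

(upper bound) Plurality guarantees $2m-1$ for all thresholds, so it suffices to guarantee $18\sqrt M/\rho$. Run the move-to-front procedure after discarding every ballot that does not approve the first alternative shown. If some group is left without ballots, elect any alternative.

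Let $N_r$ be the set of all voters who accept the first entry of $\sigma^r$. It contains the tolerant voters, so $|N_r|\ge\rho n$. Given their number, the retained voters of group $r$ are a uniform sample of $N_r$. That number is at least $\rho\lfloor n/k\rfloor/2$ with probability tending to one. Hence, with probability tending to one uniformly over instances, all sample shares of group $r$ are within $\varepsilon$ of the corresponding shares of $N_r$, for every $r$.

By Remark~\ref{rem:read}, the proof of Proposition~\ref{prop:upper}$(i)$ applies with these shares, with two changes. First, $P$ and $P'$ each contain at least a quarter of some $N_r$. So $\pi,\pi'\ge\rho/4$, and~\eqref{eq:two} gives $h(W)\le4\bar\delta/\rho$. Second, Lemma~\ref{lem:quota} is applied with $V=N_r$ for the order $\sigma^r$ that starts with $W$, and the mean of $\delta_i$ over this set is at most $\bar\delta/\rho$. The winner's cost is thus at most
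\[
\Bigl(1+\frac{2\sqrt b+14}\rho\Bigr)\OPT\le\frac{2\sqrt M+16}\rho\,\OPT\le\frac{18\sqrt M}\rho\,\OPT .
\]

(lower bound) Let the first $\lceil\rho n\rceil$ voters be tolerant, and apply Lemma~\ref{lem:eating} to them with $\Delta=\sqrt M/4\le M/4$. By $(a)$, the set $Z=\{x:\tau(x)>M/2\}$ has at least $m/2$ members. Let the other voters be intolerant, with top choices spread as evenly as possible over $Z$. Consider an alternative $a$, and let $n\to\infty$.

\textbf{Case 1:} $\tau(a)<\Delta$. Let $h=\max\{M/2-\tau,0\}$, so that $h(a)>M/4$. Tolerant voters have $\delta_i(h)\le\Delta$ by $(b)$, and intolerant voters have $\delta_i(h)=0$. Hence
\[
\bar\delta(h)/h(a)\le\rho/\sqrt M+o(1)\le1/Q+o(1).
\]

\textbf{Case 2:} $\tau(a)\ge\Delta$. Let $h$ be $1$ at $a$ and $0$ elsewhere. An intolerant voter contributes to $\bar\delta(h)$ only if $a$ is her top choice. By $(c)$,
\[
\bar\delta(h)\le4\rho/\sqrt M+\varepsilon+2/m+o(1)\le6/Q+\varepsilon+o(1).
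\]

As $\varepsilon$ is arbitrary, Lemma~\ref{lem:hidden} rules out every $\gamma<Q/3-1$.
\end{proof}

The square-root law thus survives, up to a constant factor, whenever a constant share of the electorate is tolerant.

\section{Conclusion}\label{sec:conclusion}

Anchoring makes the outcome of a vote depend on the presentation order, but a rule that knows the order can limit the resulting loss of welfare. For tolerant voters and $k\le m$ orders, the optimal metric distortion is $2\sqrt{m/k}$ up to an additive constant. The choice of orders matters as well as their number: $m$ move-to-front orders give a constant guarantee, while $m$ orders that form a Latin square cannot.

Several questions remain open. We have not optimized the additive constants, and they matter for short lists; the bound of Theorem~\ref{thm:common} improves on plurality only from $m=7$ onwards. For $k\ge m$ we know that $D(m,k)$ lies between $3$ and $3+2\sqrt2$, but not how many orders are needed to match the value $3$ of unbiased rankings. We also do not know the true growth rate for the best Latin square. Finally, our rules rely on voters following the anchoring mechanism exactly. It would be valuable to learn which guarantees remain when voters make mistakes, or remember only the last few alternatives they have seen.

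\begin{thebibliography}{99}

\bibitem[Anagnostides et~al.(2022)]{AFP22}
Anagnostides, I., Fotakis, D., and Patsilinakos, P. (2022). Metric-distortion bounds under limited information. \emph{Journal of Artificial Intelligence Research}, 74. arXiv:2107.02489.

\bibitem[Anshelevich et~al.(2018)]{ABEPS18}
Anshelevich, E., Bhardwaj, O., Elkind, E., Postl, J., and Skowron, P. (2018). Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264:27--51.

\bibitem[Anshelevich and Postl(2017)]{AP17}
Anshelevich, E. and Postl, J. (2017). Randomized social choice functions under metric preferences. \emph{Journal of Artificial Intelligence Research}, 58:797--827.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, A. and Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2):295--328.

\bibitem[Charikar and Ramakrishnan(2022)]{CR22}
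Charikar, M. and Ramakrishnan, P. (2022). Metric distortion bounds for randomized social choice. In \emph{Proceedings of SODA}.

\bibitem[Fioravanti and Terzopoulou(2026a)]{FT26a}
Fioravanti, F. and Terzopoulou, Z. (2026a). Anchor-proofness in voting. arXiv:2602.04494.

\bibitem[Fioravanti and Terzopoulou(2026b)]{FT26b}
Fioravanti, F. and Terzopoulou, Z. (2026b). Anchor-proofness in voting with ranked ballots. arXiv:2610.10316.

\bibitem[Frank and Peters(2026)]{FP26}
Frank, F. and Peters, J. (2026). A constant metric distortion protocol for approval voting given plurality polls. arXiv:2608.28340.

\bibitem[Fujii et~al.(2026)]{FOS26}
Fujii, K., Oh, Y., and Sakaue, S. (2026). Stay or switch? Metric distortion with online candidate arrivals. arXiv:2611.30683.

\bibitem[Ghasemi et~al.(2026)]{GSS26}
Ghasemi, M., Seddighin, M., and Seddighin, S. (2026). Distortion in online voting. arXiv:2611.25709.

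\bibitem[Gkatzelis et~al.(2020)]{GHS20}
Gkatzelis, V., Halpern, D., and Shah, N. (2020). Resolving the optimal metric distortion conjecture. In \emph{Proceedings of FOCS}.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Kempe(2020)]{K20}
Kempe, D. (2020). Communication, distortion, and randomness in metric voting. In \emph{Proceedings of AAAI}. arXiv:1911.08129.

\bibitem[Miller and Krosnick(1998)]{MK98}
Miller, J.~M. and Krosnick, J.~A. (1998). The impact of candidate name order on election outcomes. \emph{Public Opinion Quarterly}, 62(3):291--330.

\bibitem[Munagala and Wang(2019)]{MW19}
Munagala, K. and Wang, K. (2019). Improved metric distortion for deterministic social choice rules. In \emph{Proceedings of EC}.

\bibitem[Pierczy\'nski and Skowron(2019)]{PS19}
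Pierczy\'nski, G. and Skowron, P. (2019). Approval-based elections and distortion of voting rules. In \emph{Proceedings of IJCAI}.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
Procaccia, A.~D. and Rosenschein, J.~S. (2006). The distortion of cardinal preferences in voting. In \emph{Proceedings of the Workshop on Cooperative Information Agents}.

\bibitem[Tversky and Kahneman(1974)]{TK74}
Tversky, A. and Kahneman, D. (1974). Judgment under uncertainty: Heuristics and biases. \emph{Science}, 185(4157):1124--1131.

\end{thebibliography}

\end{document}
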